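\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bbm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}

\title{Exact Stopping for Sharpened Reward-Weighted Self-Consistency,\\ Instance-Optimal up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-weighted self-consistency samples many responses from a language model and returns the answer whose responses carry the most reward weight. Certifying that answer at a fixed error level becomes arbitrarily expensive near a tie. We study a guarantee that can be met on every prompt: for an integer $k\ge1$, return answer $a$ with probability exactly $f_a\propto s_a^k$, where $s_a$ is the expected weight that a response gives to $a$. With two answers and no rewards, Wald's sequential test does precisely this. We determine the cost for an unknown countable answer set, assuming i.i.d.\ responses and a weight function with values in $[0,1]$ that is fixed in advance. For every prompt and every $k$, the optimal expected number of responses is, up to universal constant factors,
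\[
\frac{k}{\|s\|_k}\left(1+k\,\sup_a\frac{\omega_a}{\log\frac{1}{f_a(1-f_a)}}\right),
\]
where $\omega_a\le1$ is the size-biased mean weight of answer $a$. One rule, with no tuning parameter other than $k$, attains this cost on all prompts. The lower bound also binds rules that may inflate each $f_a$ by a factor of two, so exactness costs only a constant factor. For weights in $\{0,1\}$ and top masses $s_1>s_2>0$, a second exact rule attains the sharp cost $(1+o(1))\,k/(s_1-s_2)$ as $k\to\infty$.
\end{abstract}

\section{Introduction}

Inference-time alignment improves a language model by generating several responses and selecting among them. Self-consistency (Wang et al., 2023) selects by counting final answers. Reward-weighted self-consistency, or RWSC (Singh and Ray Chowdhury, 2026), lets each response vote with a weight that increases with its reward. Generation dominates the cost of both, so the central question is how many responses a given prompt needs.

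Singh and Ray Chowdhury give two stopping rules. \textsc{SPRT-RWSC} applies Wald's test to the current leader. It stops quickly and has no guarantee. \textsc{e-RWSC} certifies, at level $\alpha$, that an answer has probability above $1/2$. That statement does not involve the reward, and on a prompt without a majority answer there is nothing to certify. On MATH500 with a budget of 512, the first rule stops on every prompt, after 18 responses on average. The second exhausts the budget on 35\% of the prompts and averages 196. One would like a rule that always stops, whose guarantee reflects the reward, and whose cost cannot be improved.

Wald's test suggests what the guarantee should be. Given two answers with probabilities $\theta_1,\theta_2$, stop when one leads by $k$ votes. The winner is $a$ with probability exactly $\theta_a^k/(\theta_1^k+\theta_2^k)$. Errors are exponentially rare when the gap is large, and the test remains affordable at a tie. We ask for the same operating characteristic with any number of answers and with reward weights. Our \emph{contributions} follow. All of them assume i.i.d.\ responses, an integer $k$, and weights in $[0,1]$ given by a fixed function of the response.

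\textbf{\textit{(i)}} We propose \textsc{Exact-RWSC}, which stops almost surely and returns each answer with probability exactly proportional to the $k$-th power of its reward-weighted mass. It does not need to know the answer set. Its output is independent of its running time, so a cap on the budget does not bias the runs that finish (Theorem~\ref{thm:exact}).

\textbf{\textit{(ii)}} We find the cost of this task in closed form, up to constants that depend on neither the prompt nor $k$ (Theorem~\ref{thm:cost}). This is our main result. \textsc{Exact-RWSC} attains that cost on every prompt. No rule beats it by more than a constant factor on any prompt, even if the rule is designed for that prompt and only has to keep each output probability below twice its target.

\textbf{\textit{(iii)}} We give an exact rule that decides after each response. For weights in $\{0,1\}$ and a unique best answer with a nonzero competitor, it is optimal with leading constant one as $k\to\infty$. Its cost is asymptotically that of Wald's test run on the true top two answers (Theorem~\ref{thm:stream}).

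\textbf{Related work.} Sequential certificates for a majority or a mode are given by Jain et al.\ (2022), Cordero-Encinar and Duncan (2025), Ota et al.\ (2026), and Singh and Ray Chowdhury (2026). Their costs diverge as the margin vanishes. Levin and Robbins (1981) bound the probability of correct selection for lead-based rules with several answers. Raising answer probabilities to a power is known as marginal sharpening (Arzhantsev et al., 2026), and Wang et al.\ (2026) give an approximate sampler for it.

The closest work is arXiv:2612.47133. It samples the unweighted target exactly by coupling from the past, and shows that every universal exact sampler must wait until some answer has appeared $k$ times. The first term of our formula is this collision scale. The second term shows that the collision scale cannot be attained uniformly in $k$, and gives the unavoidable excess on each prompt. To our knowledge the optimal cost has not previously been determined jointly in $k$ and the distribution, with or without rewards.

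Exact sampling from a function of unknown probabilities is the Bernoulli factory problem (Nacu and Peres, 2005; Dughmi et al., 2017; Morina et al., 2022). We borrow two ideas from exact simulation. An acceptance denominator that ignores the selected points comes from ensemble rejection sampling (Deligiannidis et al., 2020). Turning compatible polynomial lower bounds into a sequential rule follows Nacu and Peres (2005) and {\L}atuszy\'nski et al.\ (2011). Our additions are a denominator that adapts to the variance of the weights over an unknown answer set, and the proof that it is instance-optimal.

\section{Answer-Level Sharpening and Sequential Stopping}

Fix a prompt. Responses $Y_1,Y_2,\dots$ are i.i.d.\ from a policy $\pi_{\mathrm{ref}}$. A response $Y$ has an answer $A=\mathrm{Ans}(Y)$ in a countably infinite set $\gA$, and a weight $W=w(Y)\in[0,1]$. Answers may have probability zero, so finite answer sets are included. For a reward $r\le r_{\max}$ and a temperature $\tau$, take $w=\exp((r-r_{\max})/\tau)$. Plain self-consistency is $w\equiv1$. Write $P$ for the law of $(A,W)$, and assume throughout that $\E W>0$.

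\subsection{Sharpened Reward-Weighted Self-Consistency}

The \emph{mass} of answer $a$ and, when $s_a>0$, its \emph{size-biased weight} are
\begin{equation}
s_a=\E\bigl[W\one\{A=a\}\bigr],\qquad \omega_a=\E\bigl[W^2\one\{A=a\}\bigr]/s_a\in(0,1].
\end{equation}
Label the answers so that $s_1\ge s_2\ge s_b$ for all other $b$. The RWSC score of $a$, computed with the weights $w$, converges to $s_a/\|s\|_1$. For an integer $k\ge1$, our target is
\begin{equation}
\label{eq:target}
f_a=\frac{s_a^k}{\|s\|_k^k},\qquad\text{the answer marginal of}\qquad
\pi^\star(dy)=\frac{w(y)\,s_{\mathrm{Ans}(y)}^{k-1}}{\|s\|_k^k}\,\pi_{\mathrm{ref}}(dy).
\end{equation}
With exponential weights, $\pi^\star$ is the KL-regularized optimal policy for the reward $r+\tau(k-1)\log s_{\mathrm{Ans}}$. The case $k=1$ is ordinary reward tilting, and $k\to\infty$ is RWSC with an unlimited budget. An answer $\hat a$ drawn from $f$ obeys an error bound at every margin at once:
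\begin{equation}
\label{eq:error}
\Pp\bigl(s_{\hat a}\le\gamma s_1\bigr)\le\sum_{a:\,s_a\le\gamma s_1}(s_a/s_1)^k\le\gamma^{k-1}\,\|s\|_1/s_1\qquad\text{for all }\gamma\in(0,1).
\end{equation}

\subsection{Stopping Rules as Samplers}

A \emph{rule} observes the pairs $(A_i,W_i)$ in order, may randomize, and returns an answer $\hat a$ at a stopping time $T$. It has no access to token probabilities or partial generations. A rule is \emph{exact} if, under every $P$, it stops almost surely and $\Pp(\hat a=a)=f_a$ for all $a$. It is \emph{$2$-approximate} if this equality is relaxed to $\Pp(\hat a=a)\le2f_a$.

One exact rule draws $k$ responses, accepts them with probability $\prod_iW_i$ if their answers agree, and otherwise starts over. It costs $k/\|s\|_k^k$ responses, which is exponential in $k$. An efficient rule must search a larger pool for $k$ agreeing responses. Dividing by the total weight of all such groups in the pool introduces bias, because that total depends on which group was chosen.

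\section{Exact Stopping at Instance-Optimal Cost}

We remove the bias by using a denominator computed from the responses that were \emph{not} chosen.

\textbf{Two scores per cluster.} Let $\gY$ be a finite pool and $\gY_a$ its cluster of responses with answer $a$. A \emph{group} is a set $I$ of $k$ responses from one cluster, and its weight is $w_I=\prod_{i\in I}w_i$. Define
\begin{equation}
\label{eq:scores}
U_a(\gY)=\sum_{I\subseteq\gY_a,\,|I|=k}w_I,\qquad
\frac1{X_a(\gY)}=\int_0^1ku^{k-1}\prod_{i\in\gY_a}(1-uw_i)\,du .
\end{equation}
The score $X_a$ is an optimistic version of $U_a$. If the cluster has $n$ responses of weight one, then $U_a=\binom nk$ and $X_a=\binom{n+k}k$. When the weights are small, the integral adds less optimism than $k$ extra votes of weight one would. This is what lets the cost adapt to $\omega_a$. The denominator is optimistic about one answer at a time:
\begin{equation}
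\label{eq:D}
D(\gY)=\max_{a\in\gA}\Bigl\{X_a(\gY)+\sum_{b\ne a}U_b(\gY)\Bigr\}.
\end{equation}
Every unseen answer has $U_a=0$ and $X_a=1$, so the maximum involves finitely many values.

\begin{lemma}[Valid selection]
\label{lem:valid}
For every finite pool $\gY$, we have $U_a(\gY)\le X_a(\gY)$ for all $a$, and $\sum_Iw_I/D(\gY\setminus I)\le1$, where the sum is over groups. One can select each group $I$ with probability $w_I/D(\gY\setminus I)$, and no group with the remaining probability, in $O(|\gY|^2)$ arithmetic operations.
\end{lemma}

\textbf{Stopping rule.} In round $j=0,1,\dots$, draw a fresh pool whose size is Poisson with mean $t_j=k(9/8)^j$, and select as in Lemma~\ref{lem:valid}. If a group is selected, stop and return a uniformly chosen member of it. We call this rule \textsc{Exact-RWSC}. Its pseudo-code is in Appendix~\ref{app:code}.

\begin{theorem}[Exactness]
\label{thm:exact}
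For every integer $k\ge1$, every policy, and every weight function with values in $[0,1]$ and $\E W>0$, \textsc{Exact-RWSC} stops almost surely. The returned response has law $\pi^\star$ and is independent of the number $T$ of responses generated.
\end{theorem}

\emph{Proof sketch.} Removing $k$ marked points from a Poisson pool leaves an independent Poisson pool $\gM$ with the same law. A round with mean size $t$ therefore returns answer $a$ with probability $\frac{(ts_a)^k}{k!}\,\E[1/D(\gM)]$. The last factor does not depend on $a$. Complete proofs of all results are in Appendix~\ref{app:proof}.

\begin{remark}
The guarantee holds for any reward model, in the sense that the output law is always the one defined by that model's weights. It says nothing about factual correctness. The weight function must also be fixed before the rounds begin. Singh and Ray Chowdhury standardize rewards by the mean and standard deviation of the voting pool itself, which our results do not cover. These statistics and a clipping level can instead be taken from a separate pilot batch. The theorems then hold conditionally on the pilot.
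\end{remark}

\subsection{Reward-adaptive cost}

For answers with $0<f_a<1$, let $L_a=\log\frac1{f_a(1-f_a)}\ge\log4$. For the other answers, set $L_a=\infty$ and $\omega_a/L_a=0$. Define
\begin{equation}
\label{eq:C}
C_k(P)=\frac{k}{\|s\|_k}\Bigl(1+k\sup_a\frac{\omega_a}{L_a}\Bigr).
\end{equation}

\begin{theorem}[The cost of a prompt]
\label{thm:cost}
Let $k\ge1$ be an integer, and let $P$ be any law on $\gA\times[0,1]$ with $\E W>0$.
\begin{enumerate}
\item[(a)] \textsc{Exact-RWSC} satisfies $\E_PT\le5\cdot10^5\,C_k(P)$.
\item[(b)] Every $2$-approximate rule, and hence every exact rule, satisfies $\E_PT\ge10^{-3}\,C_k(P)$.
\end{enumerate}
\end{theorem}

We have not optimized the constants. The two terms of $C_k$ have different causes. The first is the cost of ruling out an overlooked answer with top reward and mass of order $\|s\|_k$. The second is the cost of measuring an observed answer. Multiplying $s_a$ by $1\pm\Theta(L_a/k)$ changes its target probability decisively, and one response carries information of order $s_aL_a^2/(k^2\omega_a)$ about such a change. Information of order $L_a$ is required. Part (a) says that these are the only obstacles. It follows from the next bound.

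\begin{proposition}[Success of one round]
\label{prop:round}
A round with mean size $t\ge20000\,C_k(P)$ selects a group with probability at least $1/5$.
\end{proposition}

\emph{Proof sketch.} We bound $D$ from above. Clusters with small mass are handled together by a union bound whose terms are dominated by the $f_a$, so the number of answers never enters. For the other clusters, $1/X_a$ is an average of products whose moments are explicit. This gives $\E X_a^2\lesssim f_a(\E\sum_bU_b)^2$ when $f_a\le1/2$, which is again summable. A dominant answer can have a score that fluctuates by an exponentially large factor. These fluctuations are offset by the small total mass of its competitors.

\begin{remark}
A known bound on the weights is necessary. Suppose a rule were $2$-approximate for all bounded weights, whatever the bound. Applying part (b) to $W/B$ would give $\E T\ge10^{-3}Bk/\|s\|_k$ for all large $B$. Its expected cost would be infinite on every prompt.
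\end{remark}

\subsection{One response at a time}

For unit weights, the same denominator supports a decision after every response. We reduce general weights to this case by keeping each response with probability $W$. The answers of the survivors are i.i.d.\ from $\theta=s/\|s\|_1$. Let $\bn$ be their count vector after $n$ survivors, and let $\be_a$ be the unit vector of answer $a$. Put
\begin{equation}
\label{eq:h}
h_a(\bn)=\frac{\binom{n_a}k}{D(\bn-k\be_a)},\qquad
\bar h_a(\bn)=\sum_{b:\,n_b>0}\frac{n_b}n\,h_a(\bn-\be_b),
\end{equation}
with $h_a=0$ if $n_a<k$. The rule \textsc{Stream-RWSC}, if still running, stops and returns $a$ with probability $(h_a-\bar h_a)/(1-\sum_c\bar h_c)$. Attempt $j=0,1,\dots$ is abandoned after $2^jk^2$ survivors, and the counts are then reset.

\begin{theorem}[Sharp constant]
\label{thm:stream}
\textsc{Stream-RWSC} is well defined and exact. Fix $P$ with $s_1>s_2>0$. As $k\to\infty$, it satisfies $\E_PT\le(1+o(1))\,k/(s_1-s_2)$. If moreover $W\in\{0,1\}$ under $P$, then every exact rule satisfies, for every $k$,
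\[
\E_PT\ge\frac{k\,(f_1-f_2)}{s_1-s_2},
\]
and the right side is $(1-o(1))\,k/(s_1-s_2)$.
\end{theorem}

Binary weights include plain self-consistency and voting behind a pass/fail verifier. With two answers and $W\equiv1$, the lower bound equals the expected duration of Wald's test.

\section{Worked Instances}

We report no experiments with language models. Table~\ref{tab:cases} evaluates \eqref{eq:C} in several regimes.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Prompt & Optimal cost, up to universal constants\\
\midrule
Any prompt, $k=1$ & $1/\E W$\\
Two answers with gap $\Delta$, $W\equiv1$ & $\min\{k^2,\,k/\Delta\}$\\
$K\ge2$ equally likely answers, $W\equiv1$ & $K^{1-1/k}\,(k+k^2/\log K)$\\
Two equally likely answers, $W\equiv w$ & $k/w+k^2$\\
\bottomrule
\end{tabular}
\caption{Instances of Theorem~\ref{thm:cost}.}
\label{tab:cases}
\end{table}

\textbf{Ties.} The cost is always $O(k^2/\|s\|_k)$, whatever the margin and whether or not a majority exists. At a two-way tie with unit weights, a $k$-fold collision occurs within $2k-1$ responses, yet order $k^2$ responses are necessary.

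\textbf{Graded rewards.} Converting weights into random unit votes preserves $f$ but replaces every $\omega_a$ by $1$. In the last row of the table, this raises the optimal cost from $k/w+k^2$ to $k^2/w$. Reading the weights directly saves a factor of order $\min\{k,1/w\}$.

\textbf{Sharper can be cheaper.} Let $W\equiv1$ and $k\ge\log K$ with $K\ge2$. Give one answer probability $\theta_1$, and $K$ others probability $\theta_1K^{-1/k}$ each. At exponent $k$ we have $f_1=1/2$, and the cost is of order $k^2/\theta_1$. At exponent $2k$ we have $f_1=K/(K+1)$, and the cost falls to order $k^2/(\theta_1\log K)$.

\section{Conclusion}

For i.i.d.\ responses with fixed weights in $[0,1]$ and an integer exponent, the operating characteristic of Wald's test can be reproduced exactly for any number of answers. Formula \eqref{eq:C} gives its cost on each prompt up to universal constants, and one rule attains that cost everywhere. Our constants are far apart, and the sharp constant is established only for binary weights as $k\to\infty$. The sharp constant for graded weights, and the extension to non-integer exponents, are left open.

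\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arzhantsev et al. Self-consistency via marginal sharpening. Preprint, 2026.

P.~Cordero-Encinar and A.~B. Duncan. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. arXiv:2510.17472, 2025.

G.~Deligiannidis, A.~Doucet, and S.~Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.

S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.

\emph{Exact probability powering from samples alone at the collision scale.} arXiv:2612.47133.

S.~A. Jain et al. PAC mode estimation using PPR martingale confidence sequences. \emph{AISTATS}, 2022.

E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

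G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts. Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures \& Algorithms}, 38, 2011.

B.~Levin and H.~Robbins. Selecting the highest probability in binomial or multinomial trials. \emph{PNAS}, 78(8), 1981.

P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.

G.~Morina, K.~{\L}atuszy\'nski, P.~Nayar, and A.~Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. \emph{Annals of Applied Probability}, 32, 2022.

\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15, 2005.

H.~Ota, N.~Iwase, Y.~Ichihara, J.~Komiyama, and M.~Imaizumi. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.

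V.~K. Singh and S.~Ray Chowdhury. Sequential anytime valid tests for efficient inference-time alignment. arXiv:2611.26413, 2026.

W.~Wang, W.~Deng, A.~Schneider, Y.~Nevmyvaka, P.~Xu, and A.~Bennett. Decoupled marginal sharpening for training-free inference-time scaling. arXiv:2610.20483, 2026.

X.~Wang et al. Self-consistency improves chain of thought reasoning in language models. \emph{ICLR}, 2023.
\endgroup

\appendix

\section{Pseudocodes}\label{app:code}

\begin{algorithm}[H]
\caption{\textsc{Exact-RWSC}}
\label{alg:exact}
\begin{algorithmic}[1]
\Require policy $\pi_{\mathrm{ref}}$; weight function $w$ with values in $[0,1]$; integer $k\ge1$
\For{$j=0,1,2,\dots$}
\State Draw a fresh pool $\gY$ of $\mathrm{Poisson}(k(9/8)^j)$ responses
\State Compute $U_a=U_a(\gY)$ and $U=\sum_aU_a$; if $U=0$, go to the next round
\State Pick an answer $a$ with probability $U_a/U$
\If{an independent coin of bias $U_a/U$ lands heads}
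\State For $i\in\gY_a$, draw $V_i\sim\mathrm{Unif}(0,1)$ and set $\xi_i=V_i/w_i$ \Comment{$\xi_i=\infty$ if $w_i=0$}
\State If fewer than $k$ of the $\xi_i$ are at most $1$, go to the next round
\State Let $I$ index the $k$ smallest $\xi_i$
\Else
\State Draw a group $I\subseteq\gY_a$ with probability $w_I/U_a$
\EndIf
\State $p\gets U^2\big/\bigl[\bigl(U_a^2/X_a(\gY\setminus I)+U-U_a\bigr)\,D(\gY\setminus I)\bigr]$
\State With probability $p$, \textbf{return} a uniformly chosen member of $I$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Stream-RWSC}}
\begin{algorithmic}[1]
\Require policy $\pi_{\mathrm{ref}}$; weight function $w$ with values in $[0,1]$; integer $k\ge1$
\For{$j=0,1,2,\dots$}
\State $\bn\gets0$
\For{$n=1,\dots,2^jk^2$}
\State Draw responses, keeping each with probability $W$, until one is kept
\State Add its answer to $\bn$, and compute $h_a(\bn)$ and $\bar h_a(\bn)$ from \eqref{eq:h}
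\State \textbf{return} $a$ with probability $(h_a-\bar h_a)/(1-\sum_c\bar h_c)$; otherwise continue
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Deferred Proofs}\label{app:proof}

Let $\gM$ be a pool of $\mathrm{Poisson}(t)$ i.i.d.\ responses. We use three standard facts (Last and Penrose, 2017). Its clusters are independent. For bounded $\phi\ge0$,
\begin{equation}
\label{eq:laplace}
\E\prod_{y\in\gM}\phi(y)=\exp\bigl(t\,\E[\phi(Y)-1]\bigr).
\end{equation}
Finally, the multivariate Mecke formula states that for $F\ge0$,
\begin{equation}
\label{eq:mecke}
\E\sum_{I\subseteq\gM,\,|I|=k}F(I,\gM\setminus I)=\frac{t^k}{k!}\,\E F(\{Y_1,\dots,Y_k\},\gM),
\end{equation}
where $Y_1,\dots,Y_k$ are i.i.d.\ responses independent of $\gM$.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Consider the variables $\xi_i$ in Algorithm~\ref{alg:exact}. They are independent, and $\Pp(\xi_i\le u)=uw_i$ for $u\le1$. So the maximum over a group $I\subseteq\gY_a$ has density $ku^{k-1}w_I$ on $[0,1]$. The probability that the heads branch produces $I$ is therefore
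\[
\int_0^1ku^{k-1}w_I\prod_{i\in\gY_a\setminus I}(1-uw_i)\,du=\frac{w_I}{X_a(\gY\setminus I)}.
\]
These probabilities sum to at most one, and $X_a(\gY\setminus I)\le X_a(\gY)$. Hence $U_a(\gY)\le X_a(\gY)$.

If $U=0$, all groups have weight zero and there is nothing more to prove. Otherwise take a group $I\subseteq\gY_a$ with $w_I>0$, and write $X=X_a(\gY\setminus I)$ and $B=U-U_a$. The algorithm proposes $I$ with probability
\[
q(I)=\frac{U_a}U\Bigl(\frac{U_a}U\,\frac{w_I}X+\frac BU\,\frac{w_I}{U_a}\Bigr)=\frac{w_I}{U^2}\Bigl(\frac{U_a^2}X+B\Bigr).
\]
Removing $I$ leaves the other clusters unchanged, so $D(\gY\setminus I)\ge X+B$. By Cauchy--Schwarz, $(U_a^2/X+B)(X+B)\ge(U_a+B)^2=U^2$. Thus the number $p$ in the algorithm is at most one, and $I$ is selected with probability $q(I)\,p=w_I/D(\gY\setminus I)$. These events are disjoint, so their probabilities sum to at most one.

The $U_a$ are elementary symmetric polynomials. Their usual recursion computes them, and its table lets us draw $I$ with probability $w_I/U_a$. Each $X_a$ is found by expanding the product in \eqref{eq:scores} and integrating term by term. All of this takes $O(|\gY|^2)$ operations.
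\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider a round with mean size $t$. Let $G$ be a measurable set of responses, and let $n\ge0$. By Lemma~\ref{lem:valid}, \eqref{eq:mecke}, and symmetry among the $k$ members of a group, the probability that the pool has size $n+k$ and the round returns a response in $G$ is
\[
\frac{t^k}{k!}\,\E\bigl[\one\{Y\in G\}\,W\,s_A^{k-1}\bigr]\;\E\Bigl[\frac{\one\{|\gM|=n\}}{D(\gM)}\Bigr]
=\pi^\star(G)\;\frac{(t\|s\|_k)^k}{k!}\;\E\Bigl[\frac{\one\{|\gM|=n\}}{D(\gM)}\Bigr].
\]
So, given that the round succeeds and given its size, the output has law $\pi^\star$. Rounds are independent, so this remains true given the sizes and failures of all earlier rounds. The rule stops almost surely by Proposition~\ref{prop:round}. Summing over $n$ also gives the success probability of the round, which is all that the next proof uses:
\begin{equation}
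\label{eq:rho}
\rho=\mu\,\E[1/D(\gM)],\qquad\text{where }\mu=(t\|s\|_k)^k/k!.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
All scores below are computed on $\gM$. Put $m=t\|s\|_k$, $z_b=s_b/\|s\|_k$, and $m_b=ts_b=z_bm$. Then $f_b=z_b^k$ and $\mu=m^k/k!$. By \eqref{eq:mecke}, $\E U_b=m_b^k/k!=\mu f_b$. The hypothesis gives
\begin{equation}
\label{eq:hyp}
m\ge20000\,k,\qquad m\ge20000\,k^2\omega_b/L_b\quad\text{for all }b.
\end{equation}
Call an answer \emph{small} if $z_b\le1/500$, and \emph{large} otherwise.

\emph{(i) Small answers.} Let $H_b$ be the total weight of cluster $b$. Since $1-uw\ge(1-u)^w$ for $u,w\in[0,1]$, a Beta integral gives
\[
X_b\le\Bigl(\int_0^1ku^{k-1}(1-u)^{H_b}\,du\Bigr)^{-1}=\frac1{k!}\prod_{j=1}^k(H_b+j)\le\frac{(H_b+k)^k}{k!}.
\]
Let $\mathcal E$ be the event that $H_b\le m/8$ for every small $b$. As $k\le m/8$, on $\mathcal E$ every small answer has $X_b\le4^{-k}\mu$.

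For $\lambda\ge0$, we have $e^{\lambda w}-1\le w(e^\lambda-1)$, so \eqref{eq:laplace} gives $\E e^{\lambda H_b}\le\exp(m_b(e^\lambda-1))$. Chernoff's bound then yields $\Pp(H_b\ge y)\le(em_b/y)^y$ for $y>m_b$. For small $b$ we have $8ez_b\le\sqrt{z_b}$, and $m/16\ge k+1$. Therefore
\[
\Pp(H_b>m/8)\le(8ez_b)^{m/8}\le z_b^{m/16}\le z_b^{k+1}\le f_b/500.
\]
Summing over $b$ gives $\Pp(\mathcal E)\ge0.998$, and so $\Pp(\mathcal E)^2\ge0.996$.

\emph{(ii) Large answers.} Let $b$ be large, and set $\sigma_b^2=k^2\omega_b/m_b$. By \eqref{eq:hyp} and $\omega_b\le1$,
\begin{equation}
\label{eq:sigma}
m_b\ge40k,\qquad\sigma_b^2\le\min\{k,L_b\}/40.
\end{equation}
Define $\Pi_b(u)=e^{um_b}\prod_{i\in\gM_b}(1-uw_i)$. For $0\le y\le1/20$,
\[
(1-y)^{-2}-1-2y=\frac{y^2(3-2y)}{(1-y)^2}\le5y^2 .
\]
So for $0\le u\le2k/m_b\le1/20$, formula \eqref{eq:laplace} gives
\[
\E\Pi_b(u)=1,\qquad
\E\Pi_b(u)^2=e^{u^2m_b\omega_b}\le e^{4\sigma_b^2},\qquad
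\E\Pi_b(u)^{-2}\le e^{5u^2m_b\omega_b}\le e^{20\sigma_b^2}.
\]
Let $\Gamma$ be an independent $\mathrm{Gamma}(k,1)$ variable, and let $\E_\Gamma$ average over $\Gamma$ alone. Substituting $u=\Gamma/m_b$ in \eqref{eq:scores} shows that
\[
\mu f_b/X_b=\E_\Gamma\bigl[\Pi_b(\Gamma/m_b)\,\one\{\Gamma\le m_b\}\bigr].
\]
Put $G_b=\E_\Gamma[\Pi_b(\Gamma/m_b)\mid\Gamma\le2k]$, a function of cluster $b$. Markov's inequality gives $\Pp(\Gamma\le2k)\ge1/2$, and Jensen's inequality transfers the moment bounds to $G_b$. Hence
\begin{equation}
\label{eq:G}
X_b\le\frac{2\mu f_b}{G_b},\qquad\E G_b=1,\qquad\E G_b^2\le e^{4\sigma_b^2},\qquad\E G_b^{-2}\le e^{20\sigma_b^2}.
\end{equation}
If also $f_b\le1/2$, then \eqref{eq:sigma} gives $e^{20\sigma_b^2}\le e^{L_b/2}\le\sqrt{2/f_b}$, and so
\begin{equation}
\label{eq:second}
\E X_b^2\le4\mu^2f_b\sqrt{2f_b}\le4\mu^2f_b .
\end{equation}

\emph{(iii) All non-dominant answers together.} Let $\mathcal B=\{b:f_b\le1/2\}$ and $\eta=\sum_{b\in\mathcal B}f_b$. Define
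\[
R=\sum_{b\in\mathcal B}U_b+\Bigl(\sum_{b\in\mathcal B,\ b\text{ large}}X_b^2\Bigr)^{1/2}+4^{-k}\mu .
\]
On $\mathcal E$, step (i) gives $\sum_{b\in\mathcal B}U_b+\max_{b\in\mathcal B}X_b\le R$. By \eqref{eq:second} and Jensen's inequality,
\begin{equation}
\label{eq:R}
\E R\le\mu\,(\eta+2\sqrt\eta+4^{-k})\le\mu\,(3\sqrt\eta+4^{-k}).
\end{equation}
Suppose first that $f_1\le1/2$. Then $\mathcal B=\gA$, so $D\le R$ on $\mathcal E$. By \eqref{eq:rho} and Cauchy--Schwarz,
\[
\rho\ge\mu\,\E[\one_{\mathcal E}/R]\ge\mu\,\Pp(\mathcal E)^2/\E R\ge0.996/3.25>1/5 .
\]

\emph{(iv) A dominant answer.} Suppose now that $f_1>1/2$. Then answer $1$ is large, $\mathcal B=\gA\setminus\{1\}$, and $\eta<1/2$. Because $U_1\le X_1$, every term of the maximum in \eqref{eq:D} is at most $X_1+R$ on $\mathcal E$. By \eqref{eq:G}, $D\le2\mu/G_1+R$ on $\mathcal E$. Put $\Xi=2+G_1R/\mu$. The variable $G_1$ is independent of $(\one_{\mathcal E},R)$, so Cauchy--Schwarz gives
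\[
\rho\ge\E\Bigl[\frac{\one_{\mathcal E}G_1}{\Xi}\Bigr]\ge\frac{(\E[\one_{\mathcal E}G_1])^2}{\E[G_1\Xi]}
\ge\frac{\Pp(\mathcal E)^2}{2+e^{4\sigma_1^2}\,(3\sqrt\eta+4^{-k})}.
\]
By \eqref{eq:sigma}, $e^{4\sigma_1^2}4^{-k}\le e^{k/10}4^{-k}<0.28$. If $\eta>0$, then also $e^{4\sigma_1^2}\le e^{L_1/10}\le(2/\eta)^{1/10}$. Thus $3\sqrt\eta\,e^{4\sigma_1^2}\le3\cdot2^{0.1}\eta^{0.4}<2.5$, and this bound is trivial if $\eta=0$. We conclude that $\rho\ge0.996/4.78>1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
Let $J$ be the first index with $t_J\ge20000\,C_k$. Since $\|s\|_k\le1$, we have $C_k\ge k=t_0$. So $J\ge1$ and $t_J\le22500\,C_k$. The size of a round is independent of whether that round is reached. By Proposition~\ref{prop:round}, round $J+i$ is reached with probability at most $(4/5)^i$. Hence
\[
\E T\le\sum_{j<J}t_j+t_J\sum_{i\ge0}\Bigl(\frac98\cdot\frac45\Bigr)^i\le8t_J+10t_J\le405000\,C_k .\qedhere
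\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(b)]
We may assume $\E_PT<\infty$. For any other law $Q$, Wald's identity and the data-processing inequality give the standard change-of-measure bound (see Kaufmann et al., 2016, Lemma 1):
\begin{equation}
\label{eq:change}
\E_PT\cdot\KL(P\|Q)\ge\KL\bigl(\text{law of $\hat a$ under $P$}\;\big\|\;\text{law of $\hat a$ under $Q$}\bigr).
\end{equation}
Write $f^Q$ for the target under $Q$. The binary divergence satisfies $\KL(p\|q)\ge p\log(1/q)-\log2$, and $\Pp_Q(\hat a\in B)\le2f^Q(B)$ for every $B\subseteq\gA$. Therefore, if $\Pp_P(\hat a\in B)\ge1/2$ and $f^Q(B)\le1/2$,
\begin{equation}
\label{eq:change2}
\E_PT\cdot\KL(P\|Q)\ge\tfrac12\log\frac1{f^Q(B)}-\tfrac32\log2 .
\end{equation}

\emph{(i) An overlooked answer.} Choose $b$ with $f_b\le1/4$, and let $B=\gA\setminus\{b\}$. Then $\Pp_P(\hat a\in B)\ge1/2$. Let $\epsilon=16\|s\|_k$ and $Q=(P+\epsilon\,\delta_{(b,1)})/(1+\epsilon)$. We have $\KL(P\|Q)\le\log(1+\epsilon)\le\epsilon$. The masses under $Q$ are proportional to $s_a+\epsilon\one\{a=b\}$, so $f^Q(B)\le\|s\|_k^k/\epsilon^k=16^{-k}$. The right side of \eqref{eq:change2} is at least $(2k-\frac32)\log2\ge\frac k2\log2$. Hence
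\begin{equation}
\label{eq:first}
k/\|s\|_k\le47\,\E_PT .
\end{equation}

\emph{(ii) An observed answer.} Fix $a$ with $0<f_a<1$, and put $\lambda=10L_a/(k\omega_a)$. If $\lambda>1/2$, then $k\omega_a/L_a<20$, and \eqref{eq:first} gives
\begin{equation}
\label{eq:secondterm}
\frac{k^2\omega_a}{L_a\|s\|_k}\le940\,\E_PT .
\end{equation}
Suppose instead that $\lambda\le1/2$. Define $Q_\pm$ by
\[
\frac{dQ_\pm}{dP}=\frac{1\pm\lambda W\one\{A=a\}}{1\pm\lambda s_a}.
\]
Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, we have $\KL(P\|Q_\pm)\le\lambda^2\omega_as_a$. Passing to $Q_\pm$ multiplies the odds $f_a/(1-f_a)$ by $(1\pm\lambda\omega_a)^k$. Under $P$, these odds lie in $[e^{-L_a},e^{L_a}]$.

If $\Pp_P(\hat a=a)\ge1/2$, take $Q=Q_-$ and $B=\{a\}$. Then $f^Q(B)\le e^{L_a-k\lambda\omega_a}\le e^{-4L_a}$. Otherwise take $Q=Q_+$ and $B=\gA\setminus\{a\}$. Then $f^Q(B)\le e^{L_a-k\lambda\omega_a/2}=e^{-4L_a}$. In both cases the right side of \eqref{eq:change2} is at least $2L_a-\frac32\log2\ge L_a$. Thus
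\[
\E_PT\ge\frac{L_a}{\lambda^2\omega_as_a}=\frac{k^2\omega_a}{100\,L_as_a}\ge\frac{k^2\omega_a}{100\,L_a\|s\|_k},
\]
and \eqref{eq:secondterm} holds again. Taking the supremum over $a$ and adding \eqref{eq:first} gives $C_k(P)\le987\,\E_PT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For unit weights and a count vector $\bbm$, definition \eqref{eq:D} becomes
\[
D(\bbm)=\sum_b\binom{m_b}k+\max_c\Bigl\{\binom{m_c+k}k-\binom{m_c}k\Bigr\}.
\]
The expression in braces equals $\sum_{j=0}^{k-1}\binom{m_c+j}{k-1}$. It is nondecreasing in $m_c$, so any answer with the largest count attains the maximum.

\emph{(i) The rule is well defined.} Lemma~\ref{lem:valid} gives $\sum_ah_a\le1$. We must show that $\bar h_a\le h_a$. Both vanish if $n_a<k$, so assume $n_a\ge k$ and put $\bbm=\bn-k\be_a$. The identity $n_a\binom{n_a-1}k=(n_a-k)\binom{n_a}k$ gives
\[
\bar h_a(\bn)=\frac1n\binom{n_a}k\sum_{b:\,m_b>0}\frac{m_b}{D(\bbm-\be_b)}.
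\]
Since $n=k+\sum_bm_b$, it suffices to prove
\begin{equation}
\label{eq:reverse}
\sum_{b:\,m_b>0}m_b\Bigl(\frac{D(\bbm)}{D(\bbm-\be_b)}-1\Bigr)\le k .
\end{equation}
This is trivial if $\bbm=0$. Otherwise let $c$ have the largest count, and put $\bbm'=\bbm+k\be_c$, so that $D(\bbm)=\sum_b\binom{m'_b}k$. For $m_b>0$, let $p_b=\binom{m'_b-1}{k-1}/D(\bbm)$. Then $p_b\le p_c<1$. Using the answer $c$ in the maximum that defines $D(\bbm-\be_b)$ gives $D(\bbm-\be_b)\ge(1-p_b)D(\bbm)$. Moreover $\sum_bm'_bp_b=k$, so $\sum_bm_bp_b=k(1-p_c)$. The left side of \eqref{eq:reverse} is therefore at most $\sum_bm_bp_b/(1-p_c)=k$.

\emph{(ii) Exactness.} Consider a single attempt with no cap. Let $T'$ be the number of survivors it uses, and $\mathbf N_n$ the count vector after $n$ survivors. We claim that
\[
\Pp(T'\le n,\ \hat a=a\mid\mathbf N_n=\bn)=h_a(\bn).
\]
This holds for $n=0$. Given $\mathbf N_n=\bn$, the last answer is $b$ with probability $n_b/n$, and the last answer is independent of the earlier answers and decisions. By induction, $\Pp(T'\le n-1,\hat a=a\mid\mathbf N_n=\bn)=\bar h_a(\bn)$. Step $n$ adds $h_a(\bn)-\bar h_a(\bn)$, which proves the claim. (If $\sum_c\bar h_c(\bn)=1$, the attempt has already stopped almost surely.) Averaging over $\bn$, and writing $\binom{n_a}k$ as a sum over $k$-subsets of the survivors, gives for $n\ge k$
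\begin{equation}
\label{eq:streamlaw}
\Pp(T'\le n,\ \hat a=a)=\theta_a^k\binom nk\,\E\bigl[1/D(\mathbf N_{n-k})\bigr].
\end{equation}
So an attempt that succeeds before its cap returns an answer with law $f$. Also,
\[
\E D(\mathbf N_{n-k})\le\binom nk\|\theta\|_k^k+k\binom{n-1}{k-1}=\binom nk\Bigl(\|\theta\|_k^k+\frac{k^2}n\Bigr).
\]
By \eqref{eq:streamlaw} and Jensen's inequality, $\Pp(T'\le n)\to1$. The caps tend to infinity, so some attempt succeeds almost surely, and the rule is exact.

\emph{(iii) Upper bound.} Let $\Delta=\theta_1-\theta_2$, fix $\delta\in(0,\Delta/2)$, and put $n_0=\lceil k/(\Delta-2\delta)\rceil$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2nx^2}$ the probability that the empirical distribution function deviates anywhere by more than $x$. Take $x=\delta/2$. With probability at least $1-2e^{-n\delta^2/2}$, we then have $|n_b/n-\theta_b|\le\delta$ for all $b$.

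On this event, if $n\ge n_0$, then $n_1-k\ge n_b$ for all $b\ne1$. Hence $D(\bn-k\be_1)=\sum_b\binom{n_b}k$, and
\[
1-h_1(\bn)\le\sum_{b\ne1}\frac{\binom{n_b}k}{\binom{n_1}k}\le\sum_{b\ne1}\Bigl(\frac{n_b}{n_1}\Bigr)^k
\le\frac1{\theta_1-\delta}\Bigl(\frac{\theta_2+\delta}{\theta_1-\delta}\Bigr)^{k-1}.
\]
It follows that $\varepsilon_k=\Pp(T'>n_0)$ is exponentially small in $k$. For large $k$ all caps exceed $n_0$, so the expected number of survivors over all attempts is at most
\[
n_0+k^2\varepsilon_k+\sum_{j\ge1}2^jk^2\varepsilon_k^j=n_0+o(1).
\]
By Wald's identity, $\E_PT$ is this expectation divided by $\|s\|_1$. Since $\Delta\|s\|_1=s_1-s_2$ and $\delta$ is arbitrary, the upper bound follows.

\emph{(iv) Lower bound.} If $W\in\{0,1\}$, then $P$ gives probabilities $s_1$ and $s_2$ to the pairs $(1,1)$ and $(2,1)$. Let $Q$ exchange these two probabilities. Then
\[
\KL(P\|Q)=(s_1-s_2)\log\frac{s_1}{s_2},\qquad\KL(f\|f^Q)=k\,(f_1-f_2)\log\frac{s_1}{s_2}.
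\]
For an exact rule, \eqref{eq:change} gives the stated bound. Finally, \eqref{eq:error} with $\gamma=s_2/s_1$ shows that $f_1\to1$ and $f_2\to0$ as $k\to\infty$.
\end{proof}

\end{document}
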